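# QUASI-EXTREMALITY FOR CONTROL SYSTEMS WITH NONSMOOTH CONTROL SETS

Claude

*Autonomous unpublished manuscript*

*The Agrachev–Gamkrelidze formula for the quasi-extremality index is extended beyond manifolds with angles. For a fixed control, the positive part of the index is computed under a pointwise second-order hypothesis on the control set that allows infinite curvature. This is done for weak extremality and, when the control set is compact, for strong extremality. The answer involves two coranks. For an arbitrary closed control set, with the control perturbed together with the system, the limits of extremal processes are characterized and a variant of the index is computed.*

## INTRODUCTION

Agrachev and Gamkrelidze [1] determined how extremal a given control can be made by an arbitrarily small change of a control system. Their answer is the corank of the differential of the input-output map minus the least Morse index of a scalar projection of its Hessian. They assume that the control set is a manifold or a manifold with angles, that is, a set locally diffeomorphic to a convex polyhedral cone.

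In Section 1 we keep their definition of the positive values of the index and impose a condition only at the values taken by the control. The condition holds everywhere on manifolds with angles, semidefinite cones and all $\ell^p$ balls, and almost everywhere on the boundary of any convex body. In this generality the formula changes, because a second corank appears (Theorem 1). We also compute the index for strong extremality.

In Section 2 the control set is an arbitrary closed set, and the control is perturbed along with the system. We obtain an exact criterion for quasi-extremality and an exact formula for a variant of the index (Theorem 2). The Legendre form is replaced there by harmonic means of limiting curvatures. The nonpositive values of the index as defined in [1], through transversal submanifolds, are not considered in either section.

The later work closest to ours concerns necessary conditions. Index bounds are given in [2, Theorem 20.3] and [3], for abstract problems with a closed constraint set in [4], and for piecewise regular extremals, with a finite union of manifolds as control set, in [5]. Second-order conditions for general control sets, with endpoint inequalities, are given in [6]. We know of no earlier computation of the quasi-extremality index outside the setting of [1].

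Several ideas are borrowed. The perturbation that raises the rank of the differential comes from [1]. Bounding the index by penalization follows Arutyunov [3]. Our hypothesis in Section 1 is related to cone reducibility [7] and to active manifolds [8]. Section 2 uses limiting subjets [9, 10] and generalized quadratic forms, as in Rockafellar's quadratic bundles (see [11]). Harmonic means of Hessians occur in the study of convex envelopes [12].

We now fix the notation. Let $R\subset\mathbb R^r$ be closed, and consider
$$\dot x=f_t(x,v),\qquad x(0)=x_0\in\mathbb R^n,\quad v\in R,\quad t\in[0,T].$$
Here $f$ is measurable in $t$ and $C^\infty$ in $(x,v)$, and each derivative is bounded on compact sets uniformly in $t$. Systems are topologized by the seminorms $\int_0^T\|f_t\|_{C^\alpha(K)}\,dt$, with $K$ compact. Systems on manifolds reduce to this case: embed the control manifold as a closed set, use a time-dependent chart along the trajectory, and cut off the perturbations.

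Admissible controls are the elements of $L^\infty([0,T];R)$. A *process* $(f,u)$ is a system together with an admissible control whose trajectory $x(t)$ exists on $[0,T]$. The map $F$ sends a control to the endpoint of its trajectory. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms, $\pi_Y$ for the orthogonal projection onto $Y$, and $\psi^\top$ for the vector dual to a covector $\psi$.

Evaluate the derivatives of $f$ along the process. Let $\dot\Phi_t=-\Phi_tf_x$, $\Phi_T=I$, and put
$$Aw=\int_0^T\Phi_tf_vw\,dt,\qquad z(t)=\Phi_t^{-1}\int_0^t\Phi_sf_vw\,ds,$$
$$K(w)=\int_0^T\Phi_t\big[f_{xx}(z,z)+2f_{xv}(z,w)\big]dt .$$
For a covector $\psi$ put
$$h_t(v)=\psi\Phi_tf_t(x(t),v),\qquad p_t=h_t'(u(t)),\qquad H_t=h_t''(u(t)).$$
Thus $\psi Aw=\int p_tw\,dt$. The form $\psi K$ is compact on $L^2$ and bounded on $L^1$.

For uniformly bounded $w$ with $\|w\|\to0$, the increment $y=F(u+w)-F(u)$ satisfies
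$$y=Aw+O(\|w\|^2),\qquad \psi y=\int\big(h_t(u+w)-h_t(u)\big)dt+\tfrac12\psi K(w)+O(\|w\|^3).\tag{1}$$
Indeed, Gronwall's inequality gives $\delta x=z+O(\|w\|^2)$ uniformly in $t$. Expand $f_t(x+\delta x,u+w)-f_t(x,u+w)$ to second order, with error $O(|\delta x||w|^2+|\delta x|^2|w|+|\delta x|^3)$, and apply variation of constants.

Let $\mathcal Q$ be the set of functions $q:\mathbb R^r\to[0,\infty]$ that are quadratic forms on a subspace and equal $+\infty$ outside it. We regard them as symmetric matrices with eigenvalues in $[0,\infty]$. The map $q\mapsto(I+q)^{-1}$ makes $\mathcal Q$ a compact metric space. Inversion of the eigenvalues reverses order, and
$$q(w)=\sup_\xi\big(2\xi w-q^{-1}(\xi)\big).\tag{2}$$

Given $\psi$ and a measurable family $q_t\in\mathcal Q$, put
$$Q(w)=\int q_t(w(t))\,dt+\psi K(w),\qquad \mathcal D=\{w\in L^2:Q(w)<\infty\},$$
$$\iota(\psi,q)=\dim\operatorname{coker}(A|\mathcal D)-\operatorname{ind}(Q|\mathcal D\cap\ker A).$$
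Here $\operatorname{ind}$ is the supremum of the dimensions of the subspaces on which a form is negative definite.

**LEMMA 1.** i) $n-\iota(\psi,q)=\sup_{N>0}\operatorname{ind}(Q-N|A\cdot|^2)$. In particular, $\iota$ is nondecreasing in $q$.

ii) Let measurable sets $I_j$ increase to a set of full measure. The index of the sum of $Q$ and any continuous form can be computed on bounded functions in $\mathcal D$ supported in some $I_j$.

iii) Let $Y\supset A\mathcal D$ be a subspace, and let $l\ge0$ satisfy $\dim Y+l\ge n-\iota(\psi,q)$. For every $\varepsilon>0$ there are measurable linear maps $E_t:\mathbb R^r\to Y$ with $|E_t|\le\varepsilon$, a bounded linear map $\Lambda:L^2\to\mathbb R^l$, and a constant $C>0$ such that
$$Q(w)+\varepsilon\|w\|^2+C|A'w|^2+|\Lambda w|^2\ge0,\qquad\text{where } A'w=Aw+\int E_tw\,dt.\tag{3}$$

**Proof.** i) A negative subspace of $Q-N|A\cdot|^2$ meets $\ker A$ in a negative subspace of $Q$, with codimension at most $\dim A\mathcal D$. Conversely, add to a finite-dimensional negative subspace in $\ker A$ a complement of $\mathcal D\cap\ker A$ in $\mathcal D$. The sum is negative for large $N$.

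ii) Multiply a basis of a negative subspace by the indicator of the part of $I_j$ where all the basis functions are bounded by $j$. Apply dominated convergence.

iii) The form $Q$ is semibounded and weakly lower semicontinuous on $L^2$, so its restriction to $\mathcal D\cap\ker A$ is a closed form. Let $i$ be the index of this restriction. Projection onto the negative spectral subspace gives $\Lambda_0:L^2\to\mathbb R^i$ with $Q\ge0$ on $\ker A\cap\ker\Lambda_0$.

For large $C$ we have $Q+\frac\varepsilon2\|\cdot\|^2+C|A\cdot|^2+C|\Lambda_0\cdot|^2\ge0$. Otherwise a weak limit of unit vectors violating this inequality would lie in $\ker A\cap\ker\Lambda_0$ and have $Q\le-\varepsilon/2$. After doubling $C$ and spending the other half of $\varepsilon$, we may assume that $\Lambda_0$ has a bounded integral kernel.

By hypothesis, $i\le\dim Y-\dim A\mathcal D+l$. Use at most $l$ components of $\Lambda_0$, rescaled, as $\Lambda$. Map the remaining components, by a small injective linear map, into the orthogonal complement of $A\mathcal D$ in $Y$. This defines $E_t$. On $\mathcal D$, a multiple of $|A'w|$ bounds both $|Aw|$ and these components. ∎

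## 1. Control Sets with Spines

**1°.** A map defined on controls is *extremal* at $u$ if its value at $u$ is a boundary point of the image of some $L^\infty$ neighborhood of $u$ in the set of admissible controls. It is *strongly extremal* if the same holds for the set of all admissible controls whose trajectories lie in some uniform neighborhood of $x(\cdot)$. A process is extremal if $F$ is extremal at $u$.

**Definition 1** (after [1]). The *local extremality index* of $(f,u)$ is the least $e\ge0$ such that $\Psi\circ F$ is not extremal at $u$ for all $\Psi$ in some open dense set of smooth germs $(\mathbb R^n,F(u))\to\mathbb R^{n-e}$. Germs are topologized by their derivatives at $F(u)$.

The *quasi-extremality index* $\varkappa$ is the upper limit of the local indices of $(g,u)$ as $g\to f$. Strong extremality defines $\varkappa_s$ in the same way.

Thus $\varkappa$ is the positive part of the index of [1].

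For $a\in R$ consider the convex cone of inner proximal normals
$$\mathcal N(a)=\{p:\ \text{for some }\mu,\ \ pw\ge-\mu|w|^2\ \text{ whenever }a+w\in R\}.$$
Let $L(a)$ be its annihilator, and let $w^\flat$ be the component of $w$ orthogonal to $L(a)$. If $p$ lies in the relative interior $\operatorname{ri}\mathcal N(a)$, then for some $c,\mu>0$
$$pw\ge c|w^\flat|-\mu|w|^2\qquad(a+w\in R).\tag{4}$$
To see this, apply the definition to $p\pm\eta e_i$, where $\eta$ is small and the $e_i$ form a basis of the span of $\mathcal N(a)$.

Let $\Gamma\subset R$ be a $C^2$ submanifold through $a$, with tangent space $V$ and second fundamental form $\mathrm{II}:V\to V^\perp$ at $a$. Then $V\subset L(a)$. Write $w=w^\parallel+w^\perp$ with $w^\parallel=\pi_Vw$.

**Definition 2.** The submanifold $\Gamma$ is a *spine* of $R$ at $a$ if, for every $p\in\operatorname{ri}\mathcal N(a)$ and every $M>0$,
$$pw\ge\tfrac12p\,\mathrm{II}(w^\parallel)+M|w^\perp|^2-o(|w|^2)\qquad(a+w\in R,\ w\to0).\tag{5}$$

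Since $M$ is arbitrary, an equivalent condition is that every $C^2$ function $h$ with $h'(a)\in\operatorname{ri}\mathcal N(a)$ satisfies (5), with $h(a+w)-h(a)$ on the left and the Hessian of $h|\Gamma$ in place of $p\,\mathrm{II}$. Hence the notion is invariant under $C^2$ diffeomorphisms. There are two broad classes of examples.

a) Suppose that $(R,a)$ is locally $C^2$ diffeomorphic to $(\mathbb R^d\times Z,0)$, and that some covector $\lambda$ satisfies $\lambda z/|z|^2\to+\infty$ as $z\to0$ in $Z\setminus\{0\}$. Then $\mathbb R^d\times\{0\}$ is a spine. Indeed, if $p\in\operatorname{ri}\mathcal N$, then $p-\eta\lambda\in\mathcal N$ for small $\eta>0$, so $pz\ge\eta\lambda z-\mu|z|^2$ on $Z$.

This covers every point at which $R$ is locally diffeomorphic to a closed convex cone at its origin. In particular it covers all points of manifolds with angles and, by Schur complements, of the semidefinite cone. It also covers all $\ell^p$ balls. For $0<p<2$ the set $Z$ at a boundary point is $\{z_0\ge\sum_{i\ge1}|z_i|^p\}$. For $p\ge2$ the ball has a $C^2$ boundary or is a cube.

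b) By Alexandrov's theorem, near almost every boundary point a convex body is the epigraph of a function $\frac12B(y)+o(|y|^2)$, with $B$ quadratic. Choose a $C^2$ function $\theta(y)=o(|y|^2)$ majorizing the remainder. The graph of $\frac12B+\theta$ is a spine.

**2°.** Assume that $R$ has a spine at $u(t)$ for almost all $t$. We write it as a graph
$$\gamma_t(\omega)=u(t)+\omega+\beta_t(\omega),\qquad \omega\in V_t,\quad \beta_t(\omega)\in V_t^\perp.$$
The pair $(V_t,\beta_t)$ can be chosen measurably, by von Neumann's selection theorem. Indeed, the conditions on it are Borel: by convexity it suffices to test (5) on those projections of rational covectors onto $\operatorname{span}\mathcal N(a)$ that lie in $\operatorname{ri}\mathcal N(a)$.

Introduce two coranks, which satisfy $k_0\le k$:
$$k=\operatorname{codim}A\{w:w(t)\in V_t\},\qquad k_0=\operatorname{codim}A\{w:w(t)\in L(u(t))\}.$$

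Let $q^\psi_t$ equal $H_t+p_t\mathrm{II}_t$ on $V_t$ and $+\infty$ outside $V_t$. Let $\mathcal M$ be the set of $\psi\ne0$ such that $p_t\in\overline{\mathcal N(u(t))}$ and $q_t^\psi\ge0$ almost everywhere. For compact $R$, let $\mathcal M_s\subset\mathcal M$ be the set of $\psi\ne0$ satisfying Pontryagin's condition $h_t(u(t))=\min_Rh_t$ almost everywhere.

For $\psi\in\mathcal M$, let $\psi F''$ denote the form $Q|\mathcal D\cap\ker A$ associated with $q^\psi$. Since $\mathcal D$ is dense among the $V_t$-valued functions, $\iota(\psi,q^\psi)=k-\operatorname{ind}\psi F''$.

**THEOREM 1.** If the closed set $R$ has a spine at $u(t)$ for almost all $t$, then
$$\varkappa=\max\Big\{0,\ \min\Big\{k_0,\ k-\min_{\psi\in\mathcal M}\operatorname{ind}\psi F''\Big\}\Big\},$$
where $\min\emptyset=+\infty$. If $R$ is also compact, the same formula with $\mathcal M_s$ in place of $\mathcal M$ gives $\varkappa_s$.

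On a manifold with angles the open faces are spines, $L(u(t))=V_t$, and $\mathcal N$ is dual to the tangent cone. Covectors violating $q^\psi\ge0$ have infinite index. So $k_0=k$, and the first assertion becomes the positive part of the formula of [1].

**Proof.** Fix $e\ge1$. We show that the index is at least $e$ if and only if $k_0\ge e$ and $\iota(\psi,q^\psi)\ge e$ for some $\psi$ in $\mathcal M$, or in $\mathcal M_s$ for the strong index.

**I) Sufficiency.** Let $|\psi|=1$. Since $p_t$ vanishes on $L(u(t))$ and $k_0\ge e$, there is a subspace $Y\subset\ker\psi$ of dimension $n-e$ containing $A\{w:w(t)\in L(u(t))\}$. Fix $\varepsilon\in(0,1)$ and apply Lemma 1(iii) with $l=0$.

Choose measurably $\tilde p_t\in\operatorname{ri}\mathcal N(u(t))$ with $|\tilde p_t-p_t|\le\varepsilon$ and $|(\tilde p_t-p_t)\mathrm{II}_t|\le\varepsilon$. Put
$$\tilde h_t(w)=h_t(u(t)+w)-h_t(u(t))+(\tilde p_t-p_t)w.$$
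In the strong case $p_t\in\mathcal N(u(t))$, and we take for $\tilde p_t-p_t$ a small positive multiple of an element of $\operatorname{ri}\mathcal N(u(t))$. In that case we can therefore also arrange that
$$\tilde h_t(w)\ge-\varepsilon|w|^2\quad\text{whenever }u(t)+w\in R.\tag{6}$$

Let $M$ be a large constant, depending only on $\varepsilon$, $C$ and $(f,u)$, which is specified below. For almost every $t$, and all sufficiently small $\rho>0$,
$$\tilde h_t(w)\ge\tfrac12q_t^\psi(w^\parallel)+M|w^\perp|^2+\rho|w^\flat|-\varepsilon|w|^2\qquad(u(t)+w\in R,\ |w|<\rho).\tag{7}$$
To obtain this, write $\tilde p_t=\theta\tilde p_t+(1-\theta)\tilde p_t$ with $\theta$ small. Apply (4) to the first term, and apply (5), with a larger constant, to the second. The larger constant absorbs the difference $H_t(w)-H_t(w^\parallel)$, up to an arbitrarily small multiple of $|w|^2$.

Fix $\rho$ so that (7) holds on a measurable set $I$ whose complement has measure less than $\varepsilon$. With $w=v-u(t)$, define
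$$g_t(x,v)=f_t(x,v)+\Phi_t^{-1}\Big[E_tw+\psi^\top\big((\tilde p_t-p_t)w+b\varepsilon|w|^2\big)\Big]\qquad(t\in I),$$
and put $g_t(x,v)=f_t(x,u(t))$ for $t\notin I$. The reference trajectory and $\Phi_t$ are unchanged, and only variations supported in $I$ matter.

A change of at most $2\varepsilon$ in $\Phi_tf_v$ changes $K(w)$ by at most $C_0\varepsilon\|w\|^2$, where $C_0$ depends only on $(f,u)$. We take $2b=C_0+6$. Then $g\to f$ as $\varepsilon\to0$.

Let $G$ be the input-output map of $g$, and let $y=G(u+w)-G(u)$. We may assume that $\|w\|$ is small. In the strong case this follows from (6), which gives
$$(b-1)\varepsilon\|w\|^2\le\psi y+O(\|\delta x\|_\infty)=O(\|\delta x\|_\infty).$$

Let $w_1=w\,1_{\{|w|<\rho\}}$, so that $\|w-w_1\|_1\le\|w\|^2/\rho$. In the weak case we shrink the neighborhood so that $w_1=w$. From (1), (6) and (7),
$$2\psi y\ge\int q^\psi_t(w_1^\parallel)\,dt+\psi K(w_1)+2M\|w_1^\perp\|^2+2\rho\|w_1^\flat\|_1+4\varepsilon\|w\|^2-O(\|w\|^3).$$
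For a constant $C_1$ depending only on $\varepsilon$ and $K$,
$$\psi K(w_1)\ge\psi K(w_1^\parallel)-\varepsilon\|w\|^2-C_1\|w_1^\perp\|^2.$$
Since $A'w_1^\parallel\in Y$ and $\pi_Y\psi^\top=0$, we also have
$$|A'w_1^\parallel|\le|\pi_Yy|+\|A'\|\,\|w_1^\perp\|+O(\|w\|^2).$$
Take $2M\ge C_1+3C\|A'\|^2$ and apply (3) to $w_1^\parallel$. For small $\|w\|$ we obtain
$$2\psi y+3C|\pi_Yy|^2\ge2\rho\|w_1^\flat\|_1+\varepsilon\|w\|^2.$$

The differential of $G$ maps $L(u(t))$-valued functions into $Y$. Hence $y-\pi_Yy=O(\|w_1^\flat\|_1+\|w\|^2)$, and for some $c>0$
$$2\psi y+3C|\pi_Yy|^2\ge c\,|y-\pi_Yy|.\tag{8}$$

Let $\Psi$ be a germ with at least $n-e+1$ components. Suppose that the first $n-e+1$ of them, written $(\Psi_1,\Psi_2)\in Y\times\mathbb R$, have differential close to $(\pi_Y,\psi)$. If the increment of $\Psi_1\circ G$ vanishes, then $|\pi_Yy|$ is a small fraction of $|y|$. By (8), $\psi y\ge c|y|/4$, so the increment of $\Psi_2\circ G$ is nonnegative. Thus $\Psi\circ G$ is extremal (respectively, strongly extremal). Such germs form a nonempty open set in each target dimension from $n-e+1$ to $n$, so the local index of $(g,u)$ is at least $e$.

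**II) Necessity.** The following lemma needs no assumption on $R$ and will be used again in Section 2.

**LEMMA 2.** Let $\Psi$ be a smooth map into $\mathbb R^d$. Let $\mathcal U\ni u$ be a uniformly bounded set of admissible controls, closed in $L^2$, on which $\Psi\circ F$ is defined. Suppose that $\Psi(F(u))$ is not interior to $\Psi(F(\mathcal U))$.

Then there are $v_m\in\mathcal U$ and $\ell_m\in L^2$ with $v_m\to u$ and $\ell_m\to0$ in $L^2$ and almost everywhere, numbers $\lambda_m\to0$ and $d_m>0$, and unit covectors $\chi_m\to\chi$, such that for each $m$
$$\int\big(h^m_t(v_m+w)-h^m_t(v_m)\big)dt+\tfrac12C_m(w)+\frac{|\Pi_m\Psi'A_mw|^2}{2d_m}\ge-O(\|w\|^3)\tag{9}$$
whenever $v_m+w\in\mathcal U$ and $\|w\|\to0$. Here $x_m,\Phi^m,A_m,K_m$ refer to $(f,v_m)$, the derivatives of $\Psi$ are taken at $F(v_m)$, and
$$\psi_m=\chi_m\Psi',\qquad\Pi_m=\pi_{\ker\chi_m},\qquad C_m(w)=\psi_mK_m(w)+\chi_m\Psi''(A_mw),$$
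$$h_t^m(v)=\psi_m\Phi^m_tf_t(x_m(t),v)+\lambda_m|v-u(t)|^2+\ell_m(t)v.$$

**Proof.** Stegall's principle [13] states that a lower semicontinuous function, bounded below on a nonempty closed bounded subset of a Hilbert space, attains its minimum there after addition of a suitable, arbitrarily small, linear functional.

Take $y_m\notin\Psi(F(\mathcal U))$ with $\delta_m=|y_m-\Psi(F(u))|\to0$, and put $\lambda_m=\sqrt{\delta_m}$. Choose $\ell_m$ with $\|\ell_m\|\le\delta_m$ so that
$$|\Psi(F(v))-y_m|+\lambda_m\|v-u\|^2+\langle\ell_m,v-u\rangle$$
has a minimizer $v_m\in\mathcal U$. Comparison with $u$ gives $\|v_m-u\|^2=O(\sqrt{\delta_m})$. Write $\Psi(F(v_m))-y_m=d_m\chi_m^\top$. Since $d_m>0$, the norm is smooth at this point, and (1) gives (9). Finally pass to a subsequence. ∎

Suppose first that $(f,u)$ itself has local index at least $e$, and put $d=n-e+1$. The submersion germs into $\mathbb R^d$ whose differential has maximal rank on
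$$Y_0=A\{w:w(t)\in L(u(t))\}$$
form an open dense set. Hence $\Psi\circ F$ is extremal (respectively, strongly extremal) for one of them. So there are $\rho,\rho_0>0$ such that $\Psi(F(u))$ is not interior to the image of the admissible controls with $\|v-u\|_\infty\le\rho$ and $\|v-u\|\le\rho_0$. In the strong case we may take $\rho>\operatorname{diam}R$.

For $0<\sigma<\rho$, let $I_\sigma$ be the set of $t$ such that $\gamma_t(\omega)\in R$ and $|\beta_t''(\omega)|\le1/\sigma$ for all $|\omega|\le\sigma$. These sets increase to a set of full measure as $\sigma\downarrow0$. For $t\in I_\sigma$, let $R_t$ consist of those $v\in R$ with $|v-u(t)|\le\rho$ for which either $|v-u(t)|\ge\sigma$, or $v=\gamma_t(\omega)$ with $|\omega|\le\sigma$. For other $t$ put $R_t=\{u(t)\}$. Apply Lemma 2 to
$$\mathcal U=\{v:\ v(t)\in R_t,\ \|v-u\|\le\rho_0\}.$$

If $w$ is supported on a set of measure $s$, all terms of (9) except the first are $o(s)$. By measurable selection, $v_m(t)$ therefore minimizes $h_t^m$ on $R_t$ for almost every $t$, once $m$ is large. In the limit, $u(t)$ minimizes $h_t$ on $R_t$, where $\psi=\chi\Psi'$.

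Now let $\xi(t)\in V_t$ be bounded and supported in $I_\sigma$. On the set $J_m\subset I_\sigma$ where $|v_m-u|<\sigma/2$, we have $v_m=\gamma_t(\omega_m)$. Replace $v_m$ on $J_m$ by $\gamma_t(\omega_m+s\xi)$, and put $\xi_m=1_{J_m}\gamma_t'(\omega_m)\xi$. The terms of order $s^2$ in (9) show that
$$B_m(\xi)=\int_{J_m}(h^m_t\circ\gamma_t)''(\omega_m)(\xi)\,dt+C_m(\xi_m)$$
is nonnegative whenever $\Pi_m\Psi'A_m\xi_m=0$. This is a condition of codimension at most $d-1$. So for every $N$ the form $B_m(\xi)-N|\Pi_m\Psi'A_m\xi_m|^2$ has index at most $d-1$.

An index bound survives pointwise convergence of forms. Also $\chi\Psi'A\xi=\int p_t\xi\,dt=0$. Letting $m\to\infty$ and using dominated convergence, we get
$$\operatorname{ind}\big(Q+\chi\Psi''(A\cdot)-N|\Psi'A\cdot|^2\big)\le d-1\qquad\text{for all }N\tag{10}$$
on the space of these $\xi$, with $Q$ formed from $q^\psi$.

Let $\sigma\to0$ along a sequence for which $\chi$ converges. For the limiting covector, $u(t)$ minimizes $h_t$ on $\{v\in R:|v-u(t)|\le\rho\}$ almost everywhere. Hence $\psi=\chi\Psi'$ lies in $\mathcal M$, and in $\mathcal M_s$ in the strong case. The bound (10) persists, and by Lemma 1(ii) it holds on $\mathcal D$.

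Since $\psi$ annihilates $Y_0$, the map $\Psi'|Y_0$ is not surjective. It has maximal rank, so it is injective and $\dim Y_0\le d-1$. Thus $k_0\ge e$. Moreover $|\Psi'Aw|\ge c|Aw|$ on $\mathcal D$ for some $c>0$. Therefore (10) and Lemma 1(i) give $\iota(\psi,q^\psi)\ge e$.

Finally, let $g^m\to f$, where each $(g^m,u)$ has local index at least $e$. Take unit covectors $\psi_m$ as just constructed. Along a subsequence $\psi_m\to\psi$, and the corresponding functions $h_t$ converge in $C^2$ on compact sets for almost every $t$. So $\psi\in\mathcal M$ (respectively, $\mathcal M_s$).

Rank is lower semicontinuous, so $k_0\ge e$. The forms $Q_m-N|A_m\cdot|^2$ of these processes converge on bounded $V_t$-valued functions supported where $\mathrm{II}_t$ is bounded. Lemma 1(i) and (ii) give $\iota(\psi,q^\psi)\ge e$. This proves Theorem 1. ∎

**Remark.** Neither corank can be dropped. Let $R=\{v\in\mathbb R^3:v_3\ge|v_2|^{3/2}\}$, $u\equiv0$, $x_0=0$, and
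$$\dot x_1=v_1,\qquad\dot x_2=v_2,\qquad\dot x_3=v_3+\tfrac12(v_1^2-x_1^2).$$
The $v_1$-axis is a spine, $k=2$, $k_0=1$, and $\mathcal M$ is the ray of $dx_3$. The Hessian is $\int(\dot x_1^2-x_1^2)\,dt$ with zero boundary values. Its index $i$ is the number of integers $j\ge1$ with $j\pi<T$. Hence $\varkappa=1$ for all $T\le2\pi$. The value $k-i$ is too large for $T\le\pi$, and $k_0-i$ is too small for $\pi<T\le2\pi$.

## 2. Arbitrary Closed Control Sets

**1°.** The second-order behavior of a closed set at a given point need not be quadratic. An example is $\{v_2\ge\max(v_1,0)^2\}$ at the origin. To treat all closed sets, we let the control vary as well. We write $(g^m,u^m)\to(f,u)$ if $g^m\to f$ and the $u^m$ are uniformly bounded and converge to $u$ in measure.

We also use a variant of the index, defined through the shape of the attainable set.

**Definition 3.** Let $e\le n$ be an integer and let $N>0$. A process is *$(e,N)$-sharp* if there are a unit covector $\psi$, a subspace $Y\subset\ker\psi$ of dimension $n-\max(e,1)$, a bounded linear map $\Lambda:L^2\to\mathbb R^{\max(0,1-e)}$ and a constant $C$ such that
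$$2\psi y+C|\pi_Yy|^2+|\Lambda(v-u)|^2\ge N|y|^2,\qquad y=F(v)-F(u),\tag{11}$$
for all admissible $v$ close to $u$ in $L^\infty$.

The *sharpness index* of $(f,u)$ is the largest $e$ for which $(f,u)$ is a limit of $(e,N_m)$-sharp processes with $N_m\to\infty$. It is $-\infty$ if there is no such $e$.

For $e\ge1$ the map $\Lambda$ is absent. Then (11) confines the local attainable set to one side of a quadric that has curvature $N$ in $e-1$ directions. The increments $y=-s\psi^\top$ with $s>0$ are excluded, so the process is extremal. For $e\le0$, the definition allows $1-e$ additional linear constraints on the control.

Let $\mathcal J$ be the set of quadruples $(a,p,H,q)$, where $a\in R$, $p$ is a covector, $H$ is a quadratic form and $q\in\mathcal Q$ is finite, such that
$$pw+\tfrac12H(w)\ge\tfrac12q(w)\quad\text{for all sufficiently small }w\text{ with }a+w\in R.\tag{12}$$
Let $\overline{\mathcal J}$ be its closure, with the last entry taken in $\mathcal Q$.

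Given a measurable family $\nu_t$ of probability measures on $\mathcal Q$, put
$$P_t^\varepsilon=\int(q+\varepsilon I)^{-1}\,d\nu_t(q).$$
These bounded matrices increase as $\varepsilon\downarrow0$, and their kernel does not depend on $\varepsilon$. So the forms $(P_t^\varepsilon)^{-1}$ have a common domain and decrease to a form $q_t\in\mathcal Q$. We call $q_t$ the *harmonic mean* of $\nu_t$. By (2) and monotone convergence, $q_t^{-1}=\int q^{-1}d\nu_t$.

**Definition 4.** A *Legendre field* for the functions $h_t$ along $u$ is the harmonic mean of a measurable family $\nu_t$ such that, for almost all $t$,
$$(u(t),p_t,H_t,q)\in\overline{\mathcal J}\quad\text{for }\nu_t\text{-almost all }q.$$
Let $\iota(f,u)$ be the maximum of $\iota(\psi,q)$ over all unit covectors $\psi$ and their Legendre fields $q$, with $\max\emptyset=-\infty$.

**THEOREM 2.** Let $R$ be any closed set and let $(f,u)$ be any process.

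a) The sharpness index of $(f,u)$ equals $\iota(f,u)$.

b) The process $(f,u)$ is a limit of extremal processes if and only if $\iota(f,u)\ge1$.

In both parts, the approximating controls can be chosen to take finitely many values and to converge in $L^\infty$. At the same time, the approximating systems can be chosen to converge in $C^\infty$ on compact sets, uniformly in $t$.

In particular, $\varkappa\ge1$ implies $\iota(f,u)\ge1$ with no assumption on $R$.

**2°.** The proof uses two lemmas on Legendre fields and a proposition that produces them.

**LEMMA 3.** Every Legendre field is majorized by one whose domain at time $t$ lies in $\ker p_t$.

**Proof.** Let $(a,p,H,q)\in\mathcal J$ and $c=|q-H|$. We claim that $(a,p,H+\sigma I,q+Np\otimes p)\in\mathcal J$ for all $\sigma,N>0$. If $pw\le c|w|^2$, then (12) gives $(pw)^2=O(|w|^4)$, and the new term is absorbed by $\sigma|w|^2$. If $pw>c|w|^2$, then one half of $pw$ dominates $\frac12(q-H)(w)$, and the other half dominates $\frac N2(pw)^2$ for small $w$.

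The map $(p,q)\mapsto q+Np\otimes p$ is continuous into $\mathcal Q$. As $N\to\infty$ it tends to the form $q^p$ that equals $q$ on $\ker p$ and $+\infty$ elsewhere. Thus replacing $q$ by $q^p$ is a Borel operation preserving $\overline{\mathcal J}$. Apply it to $\nu_t$. The harmonic mean increases, and its inverse vanishes at $p_t$. The assertion follows from (2). ∎

**LEMMA 4.** Let $q^m_t$ be the harmonic means of families $\nu^m_t$ such that
$$\iint\min\big\{1,\operatorname{dist}\big((u(t),p_t,H_t,q),\overline{\mathcal J}\big)\big\}\,d\nu^m_t(q)\,dt\to0.\tag{13}$$
After passing to a subsequence, there is a Legendre field $q_t$ with the following property. Let $C_m$ and $C$ be any continuous forms on $L^2$ such that $C_m(w_m)\to C(w)$ whenever $w_m\to w$ weak-$*$ in $L^\infty$. Then
$$\operatorname{ind}\Big(\int q_t+C\Big)\le\liminf\operatorname{ind}\Big(\int q^m_t+C_m\Big).$$

**Proof.** By compactness of Young measures [14], a subsequence of $\nu^m$ converges to a family $\nu$ when tested against all functions in $L^1([0,T];C(\mathcal Q))$. By (13), the harmonic mean $q_t$ of $\nu_t$ is a Legendre field. Also $P^{m,\varepsilon}\to P^\varepsilon$ weak-$*$ for each $\varepsilon>0$.

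Let $W$ be a finite-dimensional negative subspace of $\int q_t+C$. By the truncation in Lemma 1(ii), we may assume that its elements are bounded and supported where the nonzero eigenvalues of $P^1_t$ are bounded away from zero. For small $\varepsilon\le1$, the form $\int(P_t^\varepsilon)^{-1}+C$ is still negative definite on $W$.

Each $w\in W$ can be written $w=P^\varepsilon\xi_w$, with $\xi_w$ bounded and linear in $w$. Put $w_m=P^{m,\varepsilon}\xi_w$. Then $w_m\to w$ weak-$*$, and
$$\int q_t^m(w_m)+C_m(w_m)\le\int P_t^{m,\varepsilon}(\xi_w)+C_m(w_m)\longrightarrow\int(P_t^\varepsilon)^{-1}(w)+C(w).$$
For large $m$, the functions $w_m$ therefore form a negative subspace of dimension $\dim W$. ∎

**Proposition 1.** Let $I\subset[0,T]$ be measurable. Let $h_t$, $t\in I$, be a measurable family of smooth functions whose derivatives are bounded on compact sets uniformly in $t$. Let $C$ be a compact quadratic form on $L^2(I)$. Suppose that for some $\rho>0$
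$$\int_I\big(h_t(u+w)-h_t(u)\big)dt+\tfrac12C(w)\ge-o(\|w\|^2)\tag{14}$$
as $\|w\|\to0$ with $w(t)\in W_t:=\{w:u(t)+w\in R,\ |w|\le\rho\}$. Then there is a Legendre field on $I$ such that $\int_Iq_t(w)\,dt+C(w)\ge0$ for all $w\in L^2(I)$.

**Proof.** All time integrals are over $I$. If a fixed bounded function is restricted to sets of measure $s\to0$, the value of $C$ on it is $o(s)$, by compactness. So (14) and measurable selection give $h_t(u+w)\ge h_t(u)$ on $W_t$ for almost all $t$.

i) *A finite-dimensional dual problem.* Fix $\varepsilon>0$. Choose maps $B_\pm w=\int B_{\pm,t}w\,dt$, with bounded kernels and finite-dimensional ranges, such that
$$\big|C(w)-|B_+w|^2+|B_-w|^2\big|\le\varepsilon\|w\|^2.$$
Put $\varphi_t(w)=h_t(u+w)-h_t(u)+2\varepsilon|w|^2$, so that $\varphi_t(w)\ge2\varepsilon|w|^2$ on $W_t$. By (14), there is $c>0$ such that selections $w$ of $W_t$ with small norm satisfy
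$$\int\varphi_t(w)+\tfrac12|B_+w|^2\ge\tfrac{1+c}2|B_-w|^2.$$

Define
$$\tau(\zeta)=\sup_w\Big[\zeta B_-w-\tfrac12|B_+w|^2-\int\varphi_t(w)\Big],$$
where the supremum is over all measurable selections of $W_t$. A selection giving a nonnegative value has $\|w\|=O(|\zeta|)$. Consequently
$$0\le\tau(\zeta)\le\frac{|\zeta|^2}{2(1+c)}\quad\text{for small }\zeta.\tag{15}$$

By Lyapunov's convexity theorem, the bounded set of triples $(B_+w,B_-w,\int\varphi_t(w))$ is convex. Write $-\frac12|B_+w|^2=\min_\xi(\xi B_+w+\frac12|\xi|^2)$. The minimax theorem on the closure of this set, followed by measurable selection, gives
$$\tau(\zeta)=\min_\xi\Big[\tfrac12|\xi|^2+\int s_t(\xi B_{+,t}+\zeta B_{-,t})\,dt\Big],\qquad s_t(\eta)=\max_{w\in W_t}\big(\eta w-\varphi_t(w)\big).\tag{16}$$
Each $s_t$ is convex, nonnegative and $\rho$-Lipschitz.

ii) *Smoothing.* Let $\theta_\delta$ be a smooth probability density supported in the ball of radius $\delta$. Define $\tau^\delta$ by (16) with $s_t*\theta_\delta$ in place of $s_t$. The function being minimized is smooth and strongly convex in $\xi$, so $\tau^\delta$ is smooth. Also $|\tau^\delta-\tau|\le\rho\delta T$.

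By (15), the function $\tau^\delta(\zeta)-\frac12|\zeta|^2$ has a local maximum at a point $\zeta_\delta\to0$. The corresponding minimizer $\xi_\delta$ also tends to zero, because $\frac12|\xi_\delta|^2\le\tau^\delta(\zeta_\delta)$. Hence $\eta_\delta(t)=\xi_\delta B_{+,t}+\zeta_\delta B_{-,t}$ tends to zero uniformly.

Put $P_t=(s_t*\theta_\delta)''(\eta_\delta(t))$. The second-order condition at the maximum reads
$$\min_\xi\Big[|\xi|^2+\int P_t(\xi B_{+,t}+\zeta B_{-,t})\,dt\Big]\le|\zeta|^2\qquad\text{for all }\zeta.\tag{17}$$

By Alexandrov's theorem [15], $s_t$ has a second-order Taylor expansion at almost every $\eta$. Its Hessian $S_t(\eta)$ there is the density of the absolutely continuous part of the nonnegative distributional Hessian. It is jointly measurable, being a limit of difference quotients.

Let $\nu_t$ be the image of $\theta_\delta(\eta)\,d\eta$ under the map $\eta\mapsto S_t(\eta_\delta(t)-\eta)^{-1}\in\mathcal Q$. Its harmonic mean satisfies $q_t^{-1}\le P_t$. Given $w\in L^2(I)$, take $\zeta=(B_-w)^\top$ and the minimizer $\xi$ in (17). By (2),
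$$\int q_t(w)\ge2\xi B_+w+2\zeta B_-w+|\xi|^2-|\zeta|^2\ge|B_-w|^2-|B_+w|^2.$$
Therefore
$$\int q_t(w)+C(w)+\varepsilon\|w\|^2\ge0.\tag{18}$$

iii) *The support of $\nu_t$.* Let $\eta$ be a small covector at which $s_t$ has a second-order expansion, and put $S=S_t(\eta)$. The maximizer in (16) is $a=\nabla s_t(\eta)$, and $|a|\le|\eta|/(2\varepsilon)<\rho$.

For $w\in W_t$ and small $\alpha$, the inequality $\varphi_t(w)\ge(\eta+\alpha)w-s_t(\eta+\alpha)$ gives
$$\varphi_t(w)-\varphi_t(a)-\eta(w-a)\ge\alpha(w-a)-\tfrac12S(\alpha)-o(|\alpha|^2).$$
Take $\alpha^\top=(S+\sigma I)^{-1}(w-a)$ with $\sigma>0$, and expand $\varphi_t$ at $a$. It follows that
$$\big(u(t)+a,\ \varphi_t'(a)-\eta,\ \varphi_t''(a)+\sigma I,\ (S+\sigma I)^{-1}\big)\in\mathcal J.$$
Letting $\sigma\to0$, we find that $(u(t),p_t,H_t,S^{-1})$ is within $O(\varepsilon+|\eta|/\varepsilon)$ of $\overline{\mathcal J}$.

Now let $\varepsilon\to0$, choosing $\delta$ each time so that $\delta+\|\eta_\delta\|_\infty\le\varepsilon^2$. Then (13) holds on $I$. Lemma 4, applied to (18), gives the required field. ∎

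**3°. Proof of Theorem 2.**

**I) Sufficiency.** Let $e=\iota(f,u)$ be finite and attained at $(\psi,q)$, where $q$ is the harmonic mean of $\nu$. For each $N$ we construct $(e,N)$-sharp processes arbitrarily close to $(f,u)$. They are extremal if $e\ge1$, so this proves sufficiency in both parts.

By Lemmas 3 and 1(i), we may assume that $A\mathcal D\subset\ker\psi$. Choose $Y$ between these two subspaces, of dimension $n-\max(e,1)$. Fix $\varepsilon\in(0,1)$ and apply Lemma 1(iii) with $l=\max(0,1-e)$. Since $A'\mathcal D\subset Y$, the compact form
$$C_*(w)=\psi K(w)+(C+N)|\pi_YA'w|^2+|\Lambda w|^2-N|A'w|^2$$
satisfies
$$\int q_t(w)+C_*(w)+\varepsilon\|w\|^2\ge0\quad\text{on }L^2.\tag{19}$$

We realize the harmonic mean by rapid switching. The quadruples $(u(t),p_t,H_t,q)$ carried by $\nu_t$ lie in a fixed compact subset of $\overline{\mathcal J}$. Divide this subset into finitely many Borel cells of diameter less than $\delta$, and choose an element of $\mathcal J$ within $\delta$ of each cell. Let $\theta_i(t)$ be the $\nu_t$-mass of the $i$-th cell.

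Divide $[0,T]$ into intervals of length at most $\delta$, and subdivide each interval according to which of the $\theta_i(t)$ are positive. Split each resulting set $J$ into pieces of measures $\int_J\theta_i\,dt$. On the $i$-th piece, use the $i$-th chosen element of $\mathcal J$.

This defines a function $(\tilde u,\tilde p,\tilde H,\tilde q)(t)\in\mathcal J$ with finitely many values. Its first three entries are within $2\delta$ of $(u(t),p_t,H_t)$ almost everywhere. Comparing averages over the intervals shows that $(\tilde q+\varepsilon I)^{-1}\to P^\varepsilon$ weak-$*$ as $\delta\to0$.

We claim that, for small $\delta$,
$$\int\tilde q_t(w)+C_*(w)+3\varepsilon\|w\|^2\ge0\quad\text{on }L^2.\tag{20}$$
Otherwise, along a sequence $\delta\to0$, there are unit vectors $w_\delta$ violating (20) and converging weakly to some $w$. By (2), for every $\xi\in L^2$,
$$\liminf\int(\tilde q_t+\varepsilon I)(w_\delta)\ge\int\big(2\xi w-P^\varepsilon_t(\xi)\big).$$
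Take $\xi^\top=(P^\varepsilon+\sigma I)^{-1}w$ and let $\sigma\downarrow0$. The left side is then at least $\int(P_t^\varepsilon)^{-1}(w)\ge\int q_t(w)$. Hence $\int q_t(w)+C_*(w)\le-2\varepsilon$ with $\|w\|\le1$. This contradicts (19) and proves (20).

Take also $2\delta\le\varepsilon$. With $2b=C_0+6$ as in Section 1, define
$$g_t(x,\tilde u(t)+w)=f_t(x,u(t)+w)+\Phi_t^{-1}\Big[E_tw+\psi^\top\big((\tilde p_t-p_t)w+\tfrac12(\tilde H_t-H_t)(w)+b\varepsilon|w|^2\big)\Big].$$
The process $(g,\tilde u)$ has the same trajectory and the same $\Phi_t$ as $(f,u)$. It tends to $(f,u)$ as $\varepsilon\to0$, in the uniform sense stated in the theorem. Its differential is $A'+O(\delta)$, and its form $K$ differs from that of $(f,u)$ by at most $C_0\varepsilon\|w\|^2$.

Only finitely many elements of $\mathcal J$ are used, so (12) holds for all of them in a ball of one radius. Let $\tilde u+w$ be admissible, with $\|w\|_\infty\to0$, and let $y$ be the increment of the endpoint for $g$. By (1),
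$$2\psi y+(C+N)|\pi_Yy|^2+|\Lambda w|^2-N|y|^2\ge\int\tilde q_t(w)+C_*(w)+\big(6\varepsilon-O(\delta)-o(1)\big)\|w\|^2.$$
The constant in $O(\delta)$ is fixed before $\delta$ is chosen. By (20), the right side is nonnegative for small $\delta$ and small $\|w\|_\infty$. Thus $(g,\tilde u)$ is $(e,N)$-sharp.

**II) Necessity.** Consider the following property of a process: there are a unit covector and a Legendre field for which
$$\operatorname{ind}(Q-N|A\cdot|^2)\le n-e.\tag{21}$$

*An $(e,N)$-sharp process satisfies (21).* Substitute (1) into (11) and apply Proposition 1. We get a Legendre field with
$$Q+C|\pi_YA\cdot|^2+|\Lambda\cdot|^2-N|A\cdot|^2\ge0.$$
The two middle terms vanish on a subspace of codimension at most $n-e$.

*An extremal process satisfies (21) with $e=1$ and every $N$.* Apply Lemma 2 with $\Psi=\mathrm{id}$, taking for $\mathcal U$ the admissible controls with $\|v-u\|_\infty\le\rho$, where $\rho$ is small. Let $I_m$ be the set where $|v_m-u|\le\rho/2$ and $|\ell_m|\le1$. The measure of its complement tends to zero.

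By (9), Proposition 1 applies on $I_m$ to the functions $h^m_t$ along $v_m$. Outside $I_m$, let $\nu^m_t$ be the point mass at the form with domain $\{0\}$. The resulting form $\int q^m_t+\psi_mK_m$ is nonnegative on $\ker\Pi_mA_m$. Hence
$$\operatorname{ind}\Big(\int q_t^m+\psi_mK_m-N|\Pi_mA_m\cdot|^2\Big)\le n-1\quad\text{for all }N.$$

The points $v_m(t)$, together with the first two derivatives of $h^m_t$ at them, converge in measure to $(u(t),p_t,H_t)$, where $\psi=\lim\psi_m$. So (13) holds. Lemma 4 gives a Legendre field with $\operatorname{ind}(Q-N|\pi_{\ker\psi}A\cdot|^2)\le n-1$ for all $N$. Enlarge this field by Lemma 3. The bound persists, and now $\pi_{\ker\psi}A=A$ on $\mathcal D$. This is (21).

We check the convergence hypothesis of Lemma 4, which is used again below. For converging processes, the trajectories and the matrices $\Phi_t$ converge uniformly, and the coefficients in $A$ and $K$ converge in $L^1$. If $w_m\to w$ weak-$*$ in $L^\infty$, the corresponding functions $z$ converge uniformly. Hence $A_mw_m\to Aw$ and $K_m(w_m)\to K(w)$.

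*Passage to the limit.* Let $(g^m,u^m)\to(f,u)$, where the $m$-th process satisfies (21) with $N=N_m\to\infty$. Pass to a subsequence along which the unit covectors converge. Then (13) holds, and Lemma 4 gives a single Legendre field for $(f,u)$ satisfying (21) for every $N$. By Lemma 1(i), $\iota(f,u)\ge e$. This proves necessity in both parts. ∎

**Remark 1.** On a manifold with angles, $\iota(f,u)$ is the number $k-\min_{\mathcal M}\operatorname{ind}\psi F''$ of [1], whatever its sign. In a suitable chart, $R$ is convex and is a product with the face through $u(t)$ as one factor. Restrict (12) to the translates of this face and pass to the limit. This shows that a Legendre field can exist only for $\psi\in\mathcal M$, and that it is then at most $q^\psi$. Conversely, (7) shows that $q^\psi$ is itself a Legendre field.

For sets of infinite curvature the two indices can differ. In the example ending Section 1, with $T\le\pi$, we have $\iota=2$ and $\varkappa=1$.

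**Remark 2.** Legendre fields can be computed for sets without spines. Let $R=\{v_2\ge\phi(v_1)\}$, where $\phi$ is convex and $C^{1,1}$, with $\phi(0)=\phi'(0)=0$. Suppose that $c=\operatorname{ess\,lim\,sup}_{s\to0}\phi''(s)$ is positive. Take
$$\dot x_1=v_1,\qquad\dot x_2=v_2-\tfrac12x_1^2,\qquad u\equiv0,\quad x_0=0.$$
Only $\psi=dx_2$ has Legendre fields. Restricting (12) to the boundary of $R$ gives $q(1,0)\le c$ for every limiting form. The form $cw_1^2$ with domain $\{w_2=0\}$ is obtained as a limit from points where $\phi$ is twice differentiable. Hence
$$\iota(f,u)=1-\#\{j\ge1:\ j\pi\sqrt c<T\},$$
and $(f,u)$ is a limit of extremal processes exactly when $T\le\pi\sqrt c$.

## LITERATURE CITED

1. A. A. Agrachev and R. V. Gamkrelidze, "Quasi-extremality for control systems," J. Soviet Math., 55, 1849–1864 (1991).
2. A. A. Agrachev and Yu. L. Sachkov, Control Theory from the Geometric Viewpoint, Springer (2004).
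3. A. V. Arutyunov, "Second-order conditions in extremal problems. The abnormal points," Trans. Amer. Math. Soc., 350, 4341–4365 (1998); Optimality Conditions: Abnormal and Degenerate Problems, Kluwer (2000).
4. A. V. Arutyunov and F. L. Pereira, "Second-order necessary optimality conditions for problems without a priori normality assumptions," Math. Oper. Res., 31, 1–12 (2006).
5. A. A. Agrachev and M. Motta, "Second order optimality conditions for piecewise regular extremals in optimal control," arXiv:2607.10434.
6. H. Frankowska and N. P. Osmolovskii, "Strong local minimizers in optimal control problems with state constraints: second-order necessary conditions," SIAM J. Control Optim., 56 (2018).
7. J. F. Bonnans, R. Cominetti, and A. Shapiro, "Second order optimality conditions based on parabolic second order tangent sets," SIAM J. Optim., 9, 466–492 (1999).
8. A. S. Lewis, "Active sets, nonsmoothness, and sensitivity," SIAM J. Optim., 13 (2002).
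9. M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," Bull. Amer. Math. Soc., 27, 1–67 (1992).
10. A. D. Ioffe and J.-P. Penot, "Limiting subhessians, limiting subjets and their calculus," Trans. Amer. Math. Soc., 349 (1997).
11. P. D. Khanh, B. S. Mordukhovich, V. T. Phat, and L. D. Viet, "Generalized twice differentiability and quadratic bundles in second-order variational analysis," arXiv:2501.02067.
12. O. Alvarez, J.-M. Lasry, and P.-L. Lions, "Convex viscosity solutions and state constraints," J. Math. Pures Appl., 76 (1997).
13. C. Stegall, "Optimization of functions on certain subsets of Banach spaces," Math. Ann., 236, 171–176 (1978).
14. J. Warga, Optimal Control of Differential and Functional Equations, Academic Press (1972), Chapter IV.
15. L. C. Evans and R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press (1992), Sections 6.3–6.4.
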